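\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, booktabs, natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\pr{\textup{pr}}
\def\PN{\textup{PN}}
\def\Y{\mathcal{Y}}
\def\eps{\varepsilon}

\begin{document}

\title{Sharp bounds on the probability of necessity with ordinal outcomes under approximate support restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability of necessity describes what would have happened without treatment to a treated unit whose outcome is known. For ordinal outcomes, Zhang, Geng, Li and Ding identified it when the treatment raises every unit's outcome by zero or one level, and bounded it explicitly for two types of events under monotonicity alone. General events under weaker restrictions, and restrictions that fail for some units, have been handled by numerical optimization. We derive a single formula for the sharp bounds that covers every counterfactual event, every restriction on the support of the two potential outcomes, and every limit on the fraction of units violating the restriction. The formula has five terms regardless of the number of levels, and it applies even when the data falsify the exact restriction. For interval restrictions that the data do not falsify, we also give explicit sharp bounds with separate limits on the two directions of violation. The identification theorem and both bounding theorems of Zhang, Geng, Li and Ding are special cases.
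\end{abstract}

\section{Introduction to the probability of necessity under support restrictions}

Attributing an observed outcome to a treatment requires comparing two potential outcomes of the same unit. Data reveal at most their marginal distributions, so attribution usually relies on a restriction on the pairs of values that can occur. For binary outcomes, \citet{pearl1999} and \citet{tian2000} identified the probability of necessity under monotonicity and bounded it otherwise. \citet{kuroki2011} narrowed the bounds with covariates, and \citet{mueller2023} allowed the treatment to harm a limited fraction of units.

The closest work to ours is \citet{zhang2025}, who treated ordinal outcomes. We use the numbering of their arXiv version. Their Theorem 1 identifies the probability of necessity under a monotonic incremental treatment effect, $0\le Y_1-Y_0\le1$. Their Theorem 2 gives sharp bounds without any restriction, and their Theorem 3 gives sharp bounds for two types of events under monotonicity. For other events under monotonicity, they reported no simple formula and used linear programming.

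Later work has enlarged the class of restrictions. \citet{hashimoto2026} extended the identification result to multi-valued treatments, introduced increment restrictions that hold with limited probability, and computed the resulting bounds by linear programming. \citet{duarte2026} used violation proportions in a general approach to sensitivity analysis. \citet{koch2026} characterized the exact support restrictions that identify a parameter for all compatible marginals. \citet{zhou2026} bounded attribution in causal networks, handling exact support restrictions by optimization over polytopes of joint distributions. Under exact restrictions, \citet{kim2014}, \citet{chaoge2026} and \citet{cote2026} bounded probabilities of threshold events. To our knowledge, these papers give no formula for a general event with an ordinal outcome when the restriction can fail for some units.

We provide such a formula. Theorem \ref{thm:main} gives the sharp bounds for any event, any support restriction and any limit $\eps$ on the fraction of violating units. Each bound is a piecewise linear function of $\eps$ with at most two kinks, however many levels the outcome has. Theorem \ref{thm:two} treats interval restrictions and separates the two ways in which they fail, such as harm and gains of more than one level. It includes a one-line formula for all events under monotonicity. Theorem \ref{thm:cov} incorporates covariates.

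Our main tool is the deficiency version of Hall's theorem \citep{ore1955, ford1956, strassen1965}; see \citet{galichon2011} for its role in partial identification. The case $\eps=0$ of Theorem \ref{thm:main} follows quickly from that tool. The new steps are the exact treatment of $\eps>0$ and the explicit solution for interval restrictions. The proof of Theorem \ref{thm:two} also uses an exchange argument familiar from polymatroids \citep{edmonds1970}.

\section{Potential outcomes and approximate support restrictions with ordinal outcomes}

\subsection{Expressing the probability of necessity through couplings}

Consider a binary treatment $Z$ and potential outcomes $Y_1,Y_0$ in $\Y=\{0,\ldots,J-1\}$, with observed outcome $Y=Y_Z$. Write $P_z(C)=\pr(Y_z\in C\mid Z=1)$ for $C\subseteq\Y$. The symbol $[i,j]$ denotes the set of levels from $i$ to $j$, which is empty if $i>j$. Fix an observed level $y$ with $p=P_1(y)>0$, and a counterfactual event $\omega_0=\{Y_0\in A\}$ with $A\subseteq\Y$. Following \citet{zhang2025}, the probability of necessity is
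\[
\PN(\omega_0,y)=\pr(Y_0\in A\mid Z=1,Y=y).
\]
The distribution $P_1$ is observed. We keep their first assumption.

\begin{assumption}[known marginals]\label{as:marg}
The data determine $P_0$.
\end{assumption}

Assumption \ref{as:marg} holds under unconfoundedness, or when an experiment on the same population supplements the observational data. Let $Q=(q_{k\ell})$ with $q_{k\ell}=\pr(Y_1=k,Y_0=\ell\mid Z=1)$. It is a \emph{coupling}, that is, a non-negative matrix with row sums $P_1$ and column sums $P_0$. Denote its $y$th row by $r$, and write $r(C)=\sum_{\ell\in C}r_\ell$. Then
\[
\PN(\omega_0,y)=r(A)/p.
\]
We call bounds sharp if the closed interval between them is exactly the set of values of $r(A)/p$ over the couplings that satisfy the assumptions.

\subsection{Relaxing support restrictions}

A support restriction specifies, for each $k\in\Y$, a set $N_k\subseteq\Y$ of values permitted for $Y_0$ when $Y_1=k$. The sets $N_k$ are arbitrary. We ask only that most treated units obey the restriction.

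\begin{assumption}[approximate support restriction]\label{as:one}
For a given $\eps\ge0$, $\pr(Y_0\notin N_{Y_1}\mid Z=1)\le\eps$.
\end{assumption}

Three examples show the range of Assumption \ref{as:one}. Let $c_\ell=1(\ell\in A)$ and $\delta_i=P_0([0,i-1])-P_1([0,i-1])$ for $i=0,\ldots,J$, so that $\delta_0=\delta_J=0$.

\begin{example}\label{ex:inc}
The monotonic incremental treatment effect has $N_k=\{k-1,k\}\cap\Y$. With $\eps=0$, Theorem 1 of \citet{zhang2025} states that
\begin{equation}\label{eq:zhang}
\PN(\omega_0,y)=c_y+(c_{y-1}-c_y)\delta_y/p .
\end{equation}
A positive $\eps$ lets a training program lower the income of some participants, or move some from no income to high income.
\end{example}

\begin{example}\label{ex:mono}
Monotonicity has $N_k=[0,k]$, and $\eps$ limits the fraction of treated units who are harmed. More generally, $N_k=[k-d_+,k+d_-]$ with $d_-,d_+\ge0$ corresponds to $-d_-\le Y_1-Y_0\le d_+$.
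\end{example}

\begin{example}\label{ex:likert}
On a five-point opinion scale with neutral level $2$, a moderating treatment may seldom make an opinion more extreme, although it may reverse its direction. Then $N_k=\{\ell:|\ell-2|\ge|k-2|\}$, which need not be an interval. A natural event is $A=\{0,4\}$, an extreme opinion without treatment.
\end{example}

\section{Sharp bounds and identification of the probability of necessity}

\subsection{Sharp bounds under an arbitrary restriction}

Write $N=N_y$ and $N(T)=\bigcup_{k\in T}N_k$. Let $v(Q)=\sum_k\sum_{\ell\notin N_k}q_{k\ell}$ be the fraction of violating units. The restrictions on the levels other than $y$ enter our results only through
\begin{equation}\label{eq:g}
g(C)=\min_{T\subseteq\Y\setminus\{y\}}\big[P_0\{C\cup N(T)\}-P_1(T)\big],\qquad C\subseteq\Y .
\end{equation}
Roughly, $g(C)$ is the control mass in $C$ that remains for level $y$ once the other levels have been given permitted control outcomes. It can be negative. Each value of $g$ is one maximum flow computation in general, and Lemma \ref{lem:g} below evaluates it for interval restrictions. Define
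\begin{align*}
\eps^*&=\max\{-g(\emptyset),\ p-g(N)\},\\
\phi_A(t)&=\max\left\{\begin{array}{c}
t-g(A\cap N)\\
t+p-P_0(A\cap N)-g(A\cup N)\\
2t-P_0(A\cap N)-g(A)
\end{array}\right\}.
\end{align*}
The following lemma gives the least violation needed to produce each value of the probability of necessity.

\begin{lemma}\label{lem:break}
The minimum of $v(Q)$ over all couplings is $\eps^*$. For each $t$ with $\max\{0,p-P_0(A^c)\}\le t\le\min\{p,P_0(A)\}$, the minimum of $v(Q)$ over couplings with $r(A)=t$ is
\[
V(t)=\max\{\eps^*,\ \phi_A(t),\ \phi_{A^c}(p-t)\}.
\]
No coupling has $r(A)$ outside this range.
\end{lemma}

Thus $V$ gives the breakdown point, in the sense of \citet{masten2020}, of any conclusion about $\PN(\omega_0,y)$. Solving $V(t)\le\eps$ yields our main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:marg}, Assumption \ref{as:one} is compatible with the marginals if and only if $\eps\ge\eps^*$. In that case, the sharp bounds are
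\[
1-\frac{U_\eps(A^c)}{p}\le\PN(\omega_0,y)\le\frac{U_\eps(A)}{p},
\]
where
\begin{equation}\label{eq:U}
U_\eps(A)=\min\left\{\begin{array}{c}
p\\
P_0(A)\\
g(A\cap N)+\eps\\
P_0(A\cap N)+g(A\cup N)-p+\eps\\
\{P_0(A\cap N)+g(A)+\eps\}/2
\end{array}\right\}.
\end{equation}
\end{theorem}

Three values of $g$ therefore determine the upper bound for all $\eps$ at once. The first two terms in \eqref{eq:U} are the Fr\'echet bounds. They determine the minimum when $\eps=1$, which is Theorem 2 of \citet{zhang2025}. The third term counts one violation for each additional unit with $Y_1=y$ and $Y_0\in A$.

The last two terms cannot be dropped. The fourth accounts for violations that the marginals force at other levels. Take monotonicity with $P_1=(0.4,0.4,0.2)$, $P_0=(0.3,0.3,0.4)$, $y=0$ and $A=\{1\}$. Then $\eps^*=0.2$, and at $\eps=0.3$ the five terms are $0.4$, $0.3$, $0.3$, $0.1$ and $0.25$. The fifth term accounts for a violating unit that displaces a second unit into a violation. In Example \ref{ex:inc} with $J=3$, uniform marginals, $y=2$ and $A=\{0\}$, the terms are $1/3$, $1/3$, $\eps$, $\eps$ and $\eps/2$.

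We can also say exactly when the bounds collapse to a point. The criterion below concerns the marginals at hand, whereas that of \citet{koch2026} concerns all compatible marginals simultaneously.

\begin{proposition}\label{prop:id}
Suppose that Assumptions \ref{as:marg} and \ref{as:one} hold.

(a) If $\eps=0$, then $U_0(A)=g(A\cap N)$. Hence $\PN(\omega_0,y)$ is identified if and only if $g(A\cap N)+g(A^c\cap N)=p$.

(b) If $\eps>\eps^*$, then $\PN(\omega_0,y)$ is identified if and only if it is identified without Assumption \ref{as:one}.
\end{proposition}

\subsection{Explicit bounds under interval restrictions}

In Examples \ref{ex:inc} and \ref{ex:mono}, $N_k=[a_k,b_k]$, where $0\le a_k\le b_k\le J-1$ and both endpoints are non-decreasing in $k$. We call this an interval restriction. It can fail because the effect is too small or because it is too large, and the two failures may not be equally plausible.

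\begin{assumption}[approximate interval restriction]\label{as:two}
For given $\eps_-,\eps_+\ge0$,
\[
\pr(Y_0>b_{Y_1}\mid Z=1)\le\eps_-,\qquad \pr(Y_0<a_{Y_1}\mid Z=1)\le\eps_+ .
\]
\end{assumption}

In Example \ref{ex:inc}, $\eps_-$ limits harm and $\eps_+$ limits gains of two or more levels. For $i,j\in\Y$, define the identifiable differences
\begin{align*}
\alpha_i&=\pr(Y_0<i\mid Z=1)-\pr(b_{Y_1}<i\mid Z=1),\\
\beta_j&=\pr(Y_0>j\mid Z=1)-\pr(a_{Y_1}>j\mid Z=1).
\end{align*}
They reduce the minimum over subsets in \eqref{eq:g} to a minimum over pairs of levels.

\begin{lemma}\label{lem:g}
For an interval restriction, $\eps^*=0$ if and only if
\begin{equation}\label{eq:compat}
\alpha_i\ge0,\quad\beta_j\ge0\qquad(i,j\in\Y).
\end{equation}
Under \eqref{eq:compat},
\begin{equation}\label{eq:gint}
g(C)=\min\Big[p,\ \min_{i\le b_y,\,j\ge a_y}\{\alpha_i+\beta_j+P_0(C\cap[i,j])\}\Big].
\end{equation}
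\end{lemma}

Condition \eqref{eq:compat} is the usual stochastic ordering condition; see Proposition 1 of \citet{zhou2026} for bounded non-negative increments. Now let
\begin{align*}
G_-(A)&=\min_{i\le b_y}\{\alpha_i+P_0(A\cap[i,b_y])\},\\
G_+(A)&=\min_{j\ge a_y}\{\beta_j+P_0(A\cap[a_y,j])\},\\
G(A)&=\min_{i\le b_y,\,j\ge a_y}\{\alpha_i+\beta_j+P_0(A\cap N\cap[i,j])\}.
\end{align*}
The next theorem describes the identified set of the whole counterfactual distribution $r/p$, and then solves for each event.

\begin{theorem}\label{thm:two}
Suppose that Assumption \ref{as:marg} and condition \eqref{eq:compat} hold.

(a) A vector $r$ is the $y$th row of a coupling satisfying Assumption \ref{as:two} if and only if $0\le r_\ell\le P_0(\ell)$ for all $\ell$, $r(\Y)=p$, and
\[
r([i,b_y])\ge p-\alpha_i-\eps_-\quad(i\le b_y),\qquad
r([a_y,j])\ge p-\beta_j-\eps_+\quad(j\ge a_y).
\]

(b) Under Assumption \ref{as:two}, the sharp bounds are $1-W(A^c)/p\le\PN(\omega_0,y)\le W(A)/p$, where
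\[
W(A)=\min\{p,\ P_0(A),\ G_-(A)+\eps_-,\ G_+(A)+\eps_+,\ G(A)+\eps_-+\eps_+\}.
\]
\end{theorem}

We check Theorem \ref{thm:two} against the known cases. In Example \ref{ex:inc} with $y\ge1$, we have $\alpha_y=\delta_y$ and $\beta_{y-1}=p-\delta_y$. If $\eps_-=\eps_+=0$, part (a) forces $r_y=p-\delta_y$ and $r_{y-1}=\delta_y$, which gives \eqref{eq:zhang}. Part (b) gives the exact range of error of \eqref{eq:zhang} when its assumption fails in a way that the data cannot detect.

Under monotonicity, $\alpha_i=\delta_i$ and the second inequality in Assumption \ref{as:two} is vacuous, so we may take $\eps_+=1$. For every event,
\begin{equation}\label{eq:mono}
W(A)=\min\Big[p,\ P_0(A),\ \eps_-+\min_{0\le i\le y}\Big\{\delta_i+\sum_{\ell=i}^y c_\ell P_0(\ell)\Big\}\Big].
\end{equation}
With $\eps_-=0$, this solves the linear program of \citet{zhang2025} in closed form. In particular, for $y'\le y$,
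\begin{align*}
W(\{y'\})&=\min\{p,\ P_0(y'),\ \delta_{y'+1},\ldots,\delta_y\},\\
W(\{y'\}^c)&=\min\{p,\ P_0([0,y])-P_0(y')-P_1([0,y'-1])\},
\end{align*}
which recover their Theorem 3.

The next result shows exactly when \eqref{eq:zhang} survives without any limit on the size of the gain.

\begin{proposition}\label{prop:mono}
Suppose that Assumption \ref{as:marg} and $Y_0\le Y_1$ hold, and that $P_0$ and $P_1$ are positive on $\Y$. Let $i^*=\max\{i\le y:\delta_i=0\}$. Put $B=[i^*,y]$ if $\delta_{y+1}>0$, and $B=[i^*,y-1]$ otherwise. Then $\PN(\omega_0,y)$ is identified if and only if $c_\ell$ is constant on $B$, in which case it equals \eqref{eq:zhang}.
\end{proposition}

\section{Illustration}

We revisit the job training data of \citet{lalonde1986}, using the counts in Table 1 of \citet{zhang2025}. The levels $0$, $1$ and $2$ are zero, medium and high income. Combining the experimental and matched observational samples as they do gives
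\[
P_1=(0.243,\,0.173,\,0.584),\qquad P_0=(0.397,\,0.119,\,0.484).
\]
For the restriction in Example \ref{ex:inc}, $\alpha=(0,\,0.154,\,0.099)$ and $\beta=(0.019,\,0.484,\,0)$, so \eqref{eq:compat} holds. Table \ref{tab} reports plug-in bounds and ignores sampling error. Its first row and last two rows reproduce the three analyses of \citet{zhang2025}.

\begin{table}[ht]
\centering
\caption{Sharp bounds from Theorem \ref{thm:two}. At most a fraction $\eps_-$ of the participants are harmed, and at most a fraction $\eps_+$ gain two levels}
\label{tab}
\begin{tabular}{ccccc}
\toprule
$\eps_-$ & $\eps_+$ & $\PN(Y_0=0,1)$ & $\PN(Y_0=2,2)$ & $\PN(Y_0=0,2)$\\
\midrule
0 & 0 & 0.89 & 0.83 & 0.00\\
0 & 0.05 & [0.60, 0.89] & 0.83 & [0.00, 0.09]\\
0.02 & 0.05 & [0.60, 1.00] & [0.80, 0.83] & [0.00, 0.09]\\
1 & 0.05 & [0.60, 1.00] & [0.71, 0.83] & [0.00, 0.09]\\
0 & 1 & [0.31, 0.89] & 0.83 & [0.00, 0.17]\\
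1 & 1 & [0.00, 1.00] & [0.12, 0.83] & [0.00, 0.68]\\
\bottomrule
\end{tabular}
\end{table}

Consider the claim that a participant with medium income would more likely than not have had no income without training. The sharp lower bound on $\PN(Y_0=0,1)$ is
\[
\max(0,\ 0.31-5.78\,\eps_-,\ 0.89-5.78\,\eps_+).
\]
It exceeds one half when $\eps_+<0.067$, whatever the value of $\eps_-$. So the claim does not need monotonicity at all. It holds as long as fewer than $6.7\%$ of the participants move from zero to high income.

\section{Discussion of covariates and the probability of causation}

Suppose that a covariate $X$ takes finitely many values and that the marginals given $Z=1$ and $X=x$ are identified. Assumption \ref{as:one} limits only the overall violation, so the bounds must allow for its least favorable allocation across strata. This allocation has an explicit solution, because \eqref{eq:U} has the same three slopes in every stratum. Let a subscript $x$ mark quantities computed from the marginals in stratum $x$, and define
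\begin{align*}
\xi_{0x}&=\min\{p_x,P_{0x}(A)\},\qquad \xi_{1x}=U_{\eps_x^*,x}(A)-\eps_x^*,\\
\xi_{2x}&=\min\{\xi_{0x}+\xi_{1x},\ P_{0x}(A\cap N)+g_x(A)\}.
\end{align*}
Let $\bar\xi_0,\bar\xi_1,\bar\xi_2$ and $\bar\eps^*$ be the averages with weights $\pr(x\mid Z=1)$.

\begin{theorem}\label{thm:cov}
Assumption \ref{as:one} is compatible with the conditional marginals if and only if $\eps\ge\bar\eps^*$. In that case, the sharp upper bound on $\PN(\omega_0,y)$ is
\[
p^{-1}\min\{\bar\xi_0,\ \bar\xi_1+\eps,\ (\bar\xi_2+\eps)/2\},
\]
and the sharp lower bound is one minus the same expression for $A^c$.
\end{theorem}

The proofs use only the two marginals. Removing the conditioning on $Z=1$ therefore gives the same results for the probability of causation $\pr(\omega_0\mid Y_1=y)$ \citep{dawid2014, zhang2025} in a randomized experiment.

Our results concern a binary treatment and an exactly observed outcome level. If \eqref{eq:compat} fails, Theorem \ref{thm:main} remains sharp. The bounds in Theorem \ref{thm:two}(b) then remain valid, but we do not claim that they are sharp.

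\section*{Supplementary material}

\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{S\arabic{lemma}}
\numberwithin{equation}{section}

Sections \ref{sec:break} and \ref{sec:main} treat arbitrary restrictions. Sections \ref{sec:g}--\ref{sec:mono} treat interval restrictions, and Section \ref{sec:cov} treats covariates.

\section{Proof of Lemma \ref{lem:break}}\label{sec:break}

\subsection{Preliminaries}

The following lemma is classical \citep{ore1955, ford1956, strassen1965}. We include its derivation from the max-flow min-cut theorem.

\begin{lemma}\label{lem:hall}
Let $\mu$ and $\nu$ be finite non-negative vectors with equal totals. For each row $k$, let $M_k$ be a set of permitted columns, and call the cell $(k,\ell)$ forbidden if $\ell\notin M_k$. Over non-negative matrices with row sums $\mu$ and column sums $\nu$, the minimum mass on forbidden cells is $\max_T\{\mu(T)-\nu(\bigcup_{k\in T}M_k)\}$, where $T$ ranges over all sets of rows.
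\end{lemma}

\begin{proof}
The rows in $T$ can place at most $\nu(\bigcup_{k\in T}M_k)$ on permitted cells, which gives the lower bound. For attainment, join a source to row $k$ with capacity $\mu_k$, column $\ell$ to a sink with capacity $\nu_\ell$, and each row to its permitted columns with infinite capacity. The maximum flow equals the minimum cut, $\min_T\{\mu(T^c)+\nu(\bigcup_{k\in T}M_k)\}$. The unused row and column masses have the same total, equal to the stated maximum. Coupling them arbitrarily completes the matrix.
\end{proof}

Definition \eqref{eq:g} immediately gives
\begin{equation}\label{eq:gprop}
g(C)\le g(C\cup D)\le g(C)+P_0(D),\qquad g(C)\le P_0(C),\qquad g(\Y)=p .
\end{equation}
By Lemma \ref{lem:hall}, $\min_Qv(Q)=\max_{T\subseteq\Y}[P_1(T)-P_0\{N(T)\}]$. The sets without $y$ contribute $-g(\emptyset)$, and those with $y$ contribute $p-g(N)$. Hence the minimum is $\eps^*$.

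Every coupling has $0\le r(A)\le P_0(A)$ and $0\le p-r(A)\le P_0(A^c)$, which proves the last assertion of Lemma \ref{lem:break}. Fix $t$ in this range, and put $t'=p-t$. Partition $\Y$ into
\[
C_1=A\cap N,\quad C_2=A\setminus N,\quad C_3=A^c\cap N,\quad C_4=A^c\setminus N,
\]
and write $\pi_s=P_0(C_s)$.

\subsection{Proving the lower bound on the violation}

Let $Q$ be a coupling with $r(A)=t$. The rows other than $y$ have forbidden mass $v'=v(Q)-r(N^c)$. For $T\not\ni y$, the columns in $C\cup N(T)$ receive at least $r(C)$ from row $y$ and at least $P_1(T)-v'$ from the rows in $T$. Thus $r(C)\le g(C)+v'$, that is,
\begin{equation}\label{eq:key}
v(Q)\ge r(C)+r(N^c)-g(C)\qquad(C\subseteq\Y).
\end{equation}
Since $r(N^c)\ge r(C_2)=t-r(C_1)\ge t-\pi_1$, we have
\begin{align*}
r(A\cap N)+r(N^c)&\ge t,\\
r(A\cup N)+r(N^c)&=p+r(C_2)\ge t+p-\pi_1,\\
r(A)+r(N^c)&\ge2t-\pi_1 .
\end{align*}
Substitution in \eqref{eq:key} gives $v(Q)\ge\phi_A(t)$. The same argument for $A^c$ gives $v(Q)\ge\phi_{A^c}(t')$. Therefore $v(Q)\ge V(t)$.

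\subsection{Proving that the lower bound is attained}

\noindent\textbf{Step 1: splitting row $y$.} Set
\[
\rho_1=\min(t,\pi_1),\quad\rho_2=t-\rho_1,\quad\rho_3=\min(t',\pi_3),\quad\rho_4=t'-\rho_3 .
\]
Then $0\le\rho_s\le\pi_s$ for each $s$. Replace row $y$ by four auxiliary rows, where auxiliary row $s$ has mass $\rho_s$ and permitted set $C_s$. For $I\subseteq\{1,2,3,4\}$, write $C_I=\bigcup_{s\in I}C_s$ and $\rho(I)=\sum_{s\in I}\rho_s$. By Lemma \ref{lem:hall} and \eqref{eq:g}, the minimum forbidden mass in this enlarged problem is
\[
\Delta=\max_I\{\rho(I)-g(C_I)\}.
\]

\noindent\textbf{Step 2: clearing the auxiliary rows.} Among the matrices that attain $\Delta$, choose one with the least forbidden mass in the auxiliary rows. We claim that this mass is zero.

Suppose that auxiliary row $s$ has positive mass in a column $m\notin C_s$. Its mass in $C_s$ is then less than $\rho_s\le\pi_s$, so another row $k$ has positive mass in some column $\ell\in C_s$. Move a small amount $\eta>0$ from each of the cells $(s,m)$ and $(k,\ell)$ to the cells $(s,\ell)$ and $(k,m)$. The margins are unchanged. The forbidden mass falls by $\eta$ in row $s$ and rises by at most $\eta$ in row $k$, so the new matrix still attains $\Delta$. If $k$ is auxiliary, then $(k,\ell)$ was already forbidden, because $C_1,\ldots,C_4$ are disjoint. Hence the forbidden mass in the auxiliary rows strictly falls, whether or not $k$ is auxiliary. This contradiction proves the claim.

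Merging the auxiliary rows now gives a coupling $Q$ with $r(C_s)=\rho_s$. It satisfies
\[
r(A)=t,\qquad v(Q)=\rho_2+\rho_4+\Delta .
\]

\noindent\textbf{Step 3: evaluating the violation.} We use \eqref{eq:gprop} to simplify a set $I$ that attains $\Delta$. If $\rho_2=0$, removing $2$ from $I$ does not decrease $\rho(I)-g(C_I)$. If $\rho_2>0$, then $\rho_1=\pi_1$, and adding $1$ to $I$ does not decrease it. We may therefore assume one of three cases:
\begin{itemize}
\item $I\cap\{1,2\}=\emptyset$ and $\rho_2=0$;
\item $I\cap\{1,2\}=\{1\}$;
\item $I\cap\{1,2\}=\{1,2\}$ and $\rho_1=\pi_1$.
\end{itemize}
In these cases, $\rho_2+\rho(I\cap\{1,2\})$ equals $0$, $t$ and $2t-\pi_1$, respectively. The same reduction applies to $\{3,4\}$, with values $0$, $t'$ and $2t'-\pi_3$. Thus $v(Q)$ is one of the following nine numbers, with rows indexed by $I\cap\{1,2\}$ and columns by $I\cap\{3,4\}$:
{\small
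\[
\begin{array}{c|ccc}
 &\emptyset&\{3\}&\{3,4\}\\ \hline
\emptyset&-g(\emptyset)&t'-g(A^c\cap N)&2t'-\pi_3-g(A^c)\\
\{1\}&t-g(A\cap N)&p-g(N)&t'+p-\pi_3-g(A^c\cup N)\\
\{1,2\}&2t-\pi_1-g(A)&t+p-\pi_1-g(A\cup N)&p-P_0(N)
\end{array}
\]
}%
The last entry uses $g(\Y)=p$, and is at most $p-g(N)$. The other eight entries are the terms in the maximum that defines $V(t)$. Hence $v(Q)\le V(t)$. \qed

\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:id}}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:break}, a coupling with $v(Q)\le\eps$ exists if and only if $\eps\ge\eps^*$. In that case, the value $r(A)=t$ is attainable if and only if
\[
t\le\min\{p,P_0(A)\},\quad\phi_A(t)\le\eps,\quad p-t\le\min\{p,P_0(A^c)\},\quad\phi_{A^c}(p-t)\le\eps .
\]
The first two conditions say that $t\le U_\eps(A)$, and the last two say that $p-t\le U_\eps(A^c)$. The attainable values thus form the non-empty interval from $p-U_\eps(A^c)$ to $U_\eps(A)$. This conclusion holds even if $p=0$. For $p>0$, division by $p$ gives the theorem.
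\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}]
In (a), $\eps^*=0$, so $g(N)\ge p$. By \eqref{eq:gprop}, $g(A\cup N)=p$ and $g(A\cap N)\le\min\{p,P_0(A\cap N),g(A)\}$. The third term in \eqref{eq:U} is therefore the smallest. Equating the two bounds gives the criterion.

In (b), choose a coupling $Q^*$ with $v(Q^*)=\eps^*$ and a number $0<\lambda\le\min(1,\eps-\eps^*)$. For every coupling $Q$, the mixture $(1-\lambda)Q^*+\lambda Q$ satisfies Assumption \ref{as:one}. If two couplings have different values of $r(A)$, so do their mixtures with $Q^*$. The converse is immediate.
\end{proof}

\section{Proof of Lemma \ref{lem:g}}\label{sec:g}

\noindent\textbf{Step 1: compatibility.} Condition \eqref{eq:compat} says that $a_{Y_1}$, $Y_0$ and $b_{Y_1}$ are stochastically increasing in this order. It is necessary for $\eps^*=0$. Conversely, generate $Y_0$ and $Y_1$ by applying their quantile functions to the same uniform variable. Then $a_{Y_1}$, $Y_0$ and $b_{Y_1}$ are non-decreasing functions of that variable, so their stochastic order is an almost sure order. Call this coupling $Q^*$. It has $v(Q^*)=0$.

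\smallskip\noindent\textbf{Step 2: $g(C)$ is at most the right side of \eqref{eq:gint}.} We have $g(C)\le p$ by \eqref{eq:gprop}. Given $i\le b_y$ and $j\ge a_y$, take $T=\{k:b_k<i\}\cup\{k:a_k>j\}$. The first set lies below $y$ and the second above $y$, and $N(T)\cap[i,j]=\emptyset$. Thus
\[
P_0\{C\cup N(T)\}-P_1(T)\le\alpha_i+\beta_j+P_0(C\cap[i,j]).
\]

\noindent\textbf{Step 3: the reverse inequality.} Fix $T\not\ni y$. Because $v(Q^*)=0$,
\begin{equation}\label{eq:sigma}
P_0\{C\cup N(T)\}-P_1(T)=Q^*(E)+P_0\{C\setminus N(T)\},
\end{equation}
where $E=\{Y_1\notin T,\ Y_0\in N(T)\}$. Let $k^-$ be the largest element of $T$ below $y$, and put $i=b_{k^-}+1$, or $i=0$ if there is none. Let $k^+$ be the smallest element of $T$ above $y$, and put $j=a_{k^+}-1$, or $j=J-1$ if there is none. Since the endpoints are non-decreasing,
\[
N(T)\cap[i,j]=\emptyset,\qquad N\setminus[i,j]\subseteq N(T).
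\]
If $N\cap[i,j]=\emptyset$, then $N\subseteq N(T)$, so $Q^*(E)\ge p$.

Otherwise $i\le j$, $i\le b_y$ and $j\ge a_y$. In this case,
\[
\alpha_i=Q^*(Y_0<i\le b_{Y_1}),\qquad\beta_j=Q^*(a_{Y_1}\le j<Y_0),
\]
and the two events are disjoint. We show that the first is contained in $E$, up to a null set. It is empty if $k^-$ does not exist. Otherwise, on this event, $b_{Y_1}>b_{k^-}$ gives $Y_1>k^-$. If $k^+$ exists, $a_{Y_1}\le Y_0<i\le j<a_{k^+}$ gives $Y_1<k^+$. Thus $Y_1\notin T$. Also $a_{k^-}\le a_{Y_1}\le Y_0\le b_{k^-}$, so $Y_0\in N(T)$.

Reversing the order of the levels shows that the second event is also contained in $E$. Therefore \eqref{eq:sigma} is at least $\alpha_i+\beta_j+P_0(C\cap[i,j])$. \qed

\section{Proof of Theorem \ref{thm:two}}\label{sec:two}

Let $\mathcal R=\{r:0\le r_\ell\le P_0(\ell)\text{ for all }\ell,\ r(\Y)=p\}$. For $r\in\mathcal R$, define
\[
e_-(r)=\max_{i\le b_y}\{p-r([i,b_y])-\alpha_i\},\qquad
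e_+(r)=\max_{j\ge a_y}\{p-r([a_y,j])-\beta_j\}.
\]
Part (a) asserts that the attainable rows are those $r\in\mathcal R$ with $e_-(r)\le\eps_-$ and $e_+(r)\le\eps_+$.

\subsection{Proving the description of the identified set}

For $i\le b_y$, we have the pointwise inequality
\[
1(Y_1=y,\ Y_0\notin[i,b_y])\le1(Y_0<i)-1(b_{Y_1}<i)+1(Y_0>b_{Y_1}).
\]
Indeed, the right side is always non-negative, and equality holds when $Y_1=y$. Taking expectations, and arguing symmetrically for $j$, shows that every coupling satisfies
\begin{equation}\label{eq:nec}
Q(Y_0>b_{Y_1})\ge e_-(r),\qquad Q(Y_0<a_{Y_1})\ge e_+(r).
\end{equation}
This proves necessity, without using \eqref{eq:compat}.

For sufficiency, fix $r\in\mathcal R$ and put
\[
h_-=\max_{i\le b_y}\{r([0,i-1])-\alpha_i\},\qquad h_+=\max_{j\ge a_y}\{r([j+1,J-1])-\beta_j\}.
\]
Both are non-negative, because $\alpha_0=\beta_{J-1}=0$. Moreover, $e_-(r)+e_+(r)=r(N^c)+h_-+h_+$. For all $C$, $i\le b_y$ and $j\ge a_y$, we have $r(C)\le p$ and
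\[
r(C)\le P_0(C\cap[i,j])+\alpha_i+\beta_j+h_-+h_+ .
\]
Lemma \ref{lem:g} gives $r(C)\le g(C)+h_-+h_+$. Take $C=N(T)$ with $T\not\ni y$, and use $g\{N(T)\}\le P_0\{N(T)\}-P_1(T)$. Then
\[
P_1(T)-(P_0-r)\{N(T)\}\le h_-+h_+ .
\]
Apply Lemma \ref{lem:hall} to the rows other than $y$, with column sums $P_0-r$. It completes $r$ to a coupling with
\[
v(Q)\le r(N^c)+h_-+h_+=e_-(r)+e_+(r).
\]
The two probabilities in \eqref{eq:nec} sum to $v(Q)$, so both inequalities there are equalities for this coupling. Part (a) follows.

\subsection{Proving the bounds}

For every $D\subseteq\Y$, we have $r(A)\le P_0(A\cap D)+r(D^c)$. Take $D$ to be $[i,b_y]$, then $[a_y,j]$, and then their intersection $N\cap[i,j]$. By \eqref{eq:nec}, $r(D^c)$ is at most $\alpha_i+\eps_-$, $\beta_j+\eps_+$ and their sum, respectively. Together with $r\in\mathcal R$, this gives $r(A)\le W(A)$. Applying the result to $A^c$ gives the lower bound. These steps do not use \eqref{eq:compat}.

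\subsection{Proving the sharpness of the bounds}

Write $F=\min\{p,P_0(A)\}$. Call $r'\in\mathcal R$ a \emph{shift} of $r\in\mathcal R$ of size $x\ge0$ if $r'\ge r$ on $A$, $r'\le r$ on $A^c$, and $r'(A)=r(A)+x$. A shift of size $x$ exists whenever $r(A)+x\le F$. It changes the mass of any set by at most $x$, so it raises each of $e_-$ and $e_+$ by at most $x$. The following lemma lets us hold one of them down.

\begin{lemma}\label{lem:shift}
Let $r\in\mathcal R$ satisfy $e_-(r)\le\eta$. If $x\ge0$ and $r(A)+x\le\min\{F,G_-(A)+\eta\}$, then $r$ has a shift $r'$ of size $x$ with $e_-(r')\le\eta$. The same holds with $e_+$ and $G_+$ in place of $e_-$ and $G_-$.
\end{lemma}

\begin{proof}
List the levels in the order $b_y+1,\ldots,J-1,0,\ldots,b_y$. The sets $D_i=\Y\setminus[i,b_y]$, for $i\le b_y$, are initial segments of this list. The condition $e_-(r')\le\eta$ means that $r'(D_i)\le\alpha_i+\eta$ for all such $i$. By compactness, there is a largest shift $r'$ subject to this condition. It suffices to show that $r'(A)\ge\min\{F,G_-(A)+\eta\}$, since convex combinations of $r$ and $r'$ give all smaller sizes.

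Suppose that $r'(A)<F$. Let $\ell$ be the last level in the list with $\ell\in A$ and $r'_\ell<P_0(\ell)$. Let $m$ be the first with $m\notin A$ and $r'_m>0$. Both exist. Moving a little mass from $m$ to $\ell$ would give a larger shift, so some $D_i$ with $r'(D_i)=\alpha_i+\eta$ contains $\ell$ but not $m$. By the choice of $\ell$ and $m$, the vector $r'$ vanishes on $D_i\setminus A$ and equals $P_0$ on $A\setminus D_i$. Therefore
\[
r'(A)=\alpha_i+\eta+P_0(A\cap[i,b_y])\ge G_-(A)+\eta .
\]
The second assertion follows by reversing the order of the levels.
\end{proof}

By Proposition \ref{prop:id}(a) and Lemma \ref{lem:g}, some coupling with $v(Q)=0$ has a $y$th row $r^0$ with
\[
r^0(A)=t_0=\min\{p,G(A)\}.
\]
By \eqref{eq:nec}, $e_-(r^0)\le0$ and $e_+(r^0)\le0$. Put $d=W(A)-t_0$ and $\kappa_\pm=G_\pm(A)-t_0$. These numbers are non-negative, because $r^0$ satisfies the bounds already proved with $\eps_-=\eps_+=0$. The definition of $W(A)$ gives
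\begin{equation}\label{eq:d}
d\le\min(\kappa_-+\eps_-,\ \kappa_++\eps_+,\ \eps_-+\eps_+),
\end{equation}
where for the last term we use that $d=0$ if $t_0=p$.

\smallskip\noindent\textbf{Step 1: dividing $d$ into three parts.} Define the non-negative numbers
\begin{gather*}
x_3=\max\{0,\ \min(\eps_+-\kappa_-,\ \eps_--\kappa_+)\},\\
x_1=\min(\kappa_-,\ \eps_+-x_3),\qquad x_2=\min(\kappa_+,\ \eps_--x_3).
\end{gather*}
Their sum is
\[
\min(\kappa_-+\kappa_++x_3,\ \ \kappa_-+\eps_-,\ \ \kappa_++\eps_+,\ \ \eps_-+\eps_+-x_3).
\]
The first term is at least the smaller of the second and third. The fourth equals $\eps_-+\eps_+$ if $x_3=0$, and is at least the second otherwise. By \eqref{eq:d}, the sum is at least $d$. After decreasing the three numbers if necessary, we have $x_1+x_2+x_3=d$ and
\[
x_1\le\kappa_-,\qquad x_2\le\kappa_+,\qquad x_1+x_3\le\eps_+,\qquad x_2+x_3\le\eps_- .
\]

\noindent\textbf{Step 2: making three shifts.} The mass of $A$ will never exceed $t_0+d=W(A)\le F$.

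First, $t_0+x_1\le G_-(A)$. Lemma \ref{lem:shift} with $\eta=0$ gives a shift $r^1$ of $r^0$ of size $x_1$, with $e_-(r^1)\le0$ and $e_+(r^1)\le x_1$.

Second, $t_0+x_1+x_2\le G_+(A)+x_1$. The second assertion of Lemma \ref{lem:shift} with $\eta=x_1$ gives a shift $r^2$ of $r^1$ of size $x_2$, with $e_+(r^2)\le x_1$ and $e_-(r^2)\le x_2$.

Third, take any shift $r^3$ of $r^2$ of size $x_3$. Then
\[
r^3(A)=W(A),\qquad e_-(r^3)\le x_2+x_3\le\eps_-,\qquad e_+(r^3)\le x_1+x_3\le\eps_+ .
\]
By part (a), the upper bound is attained. The same construction for $A^c$ attains the lower bound, and mixtures of the two couplings attain every value between them. \qed

\section{Proof of Proposition \ref{prop:mono}}\label{sec:mono}

Every monotone coupling satisfies $\delta_i=Q(Y_0<i\le Y_1)$. Hence $r$ is supported on $[i^*,y]$. If $\delta_{y+1}=0$, no mass has $Y_0\le y<Y_1$, so $r([i^*,y-1])=\delta_y$ and $r_y=p-\delta_y$.

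Suppose that $c_\ell$ is constant on $B$. If $\delta_{y+1}=0$, the last two identities give \eqref{eq:zhang}. If $\delta_{y+1}>0$, then $\PN(\omega_0,y)=c_y$. This also equals \eqref{eq:zhang}, because either $\delta_y=0$ or $c_{y-1}=c_y$.

For the converse, let $\lambda_k=P_1(k)/\{P_1(k)+\delta_{k+1}\}$, which lies in $(0,1]$. Define
\[
q_{k\ell}=P_0(\ell)\,\lambda_k\prod_{i=\ell}^{k-1}(1-\lambda_i)\quad(\ell\le k),\qquad q_{k\ell}=0\quad(\ell>k).
\]
The column sums are $P_0$, because $\lambda_{J-1}=1$. The $k$th row sum is $\lambda_ks_k$, where $s_0=P_0(0)$ and $s_k=(1-\lambda_{k-1})s_{k-1}+P_0(k)$. Induction gives $s_k=\delta_k+P_0(k)=P_1(k)+\delta_{k+1}$, so the row sums are $P_1$. Thus we have a monotone coupling in which $q_{k\ell}>0$ whenever $\ell\le k$ and $\delta_{\ell+1},\ldots,\delta_k$ are all positive.

Suppose that $\ell\in B\cap A$ and $m\in B\setminus A$. Let $k=y+1$ if $\delta_{y+1}>0$, and $k=y-1$ otherwise. Rows $y$ and $k$ are both positive on $B$. Moving a small amount from the cells $(y,m)$ and $(k,\ell)$ to the cells $(y,\ell)$ and $(k,m)$ gives another monotone coupling with a larger $r(A)$. Hence $\PN(\omega_0,y)$ is not identified. \qed

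\section{Proof of Theorem \ref{thm:cov}}\label{sec:cov}

Write $w_x=\pr(x\mid Z=1)$ and $u_x(e)=U_{e,x}(A)$. The couplings in different strata can be chosen separately. By the proof of Theorem \ref{thm:main}, which allows $p_x=0$, the least overall violation is $\bar\eps^*$. By the same proof, the largest value of $p\,\PN(\omega_0,y)$ is
\begin{equation}\label{eq:alloc}
\max\Big\{\sum_xw_xu_x(e_x):\ e_x\ge\eps_x^*\text{ for all }x,\ \sum_xw_xe_x\le\eps\Big\}.
\end{equation}
We first show that
\begin{equation}\label{eq:three}
u_x(e)=\min\{\xi_{1x}+e,\ (\xi_{2x}+e)/2,\ \xi_{0x}\}\qquad(e\ge\eps_x^*).
\end{equation}
Each term in \eqref{eq:U} is at least the term with the same slope in \eqref{eq:three}. Conversely, $u_x(e)\le\xi_{0x}$, and $u_x(e)\le\xi_{1x}+e$ because the slopes of $u_x$ are at most one. The average of these two inequalities, together with the fifth term of \eqref{eq:U}, gives $u_x(e)\le(\xi_{2x}+e)/2$. This proves \eqref{eq:three}. Averaging it shows that \eqref{eq:alloc} is at most $\min\{\bar\xi_1+\eps,(\bar\xi_2+\eps)/2,\bar\xi_0\}$.

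For attainment, put $e_{1x}=\xi_{2x}-2\xi_{1x}$ and $e_{2x}=2\xi_{0x}-\xi_{2x}$. Evaluating \eqref{eq:three} at $\eps_x^*$ gives $\eps_x^*\le e_{1x}$, and $\xi_{2x}\le\xi_{0x}+\xi_{1x}$ gives $e_{1x}\le e_{2x}$. The three terms in \eqref{eq:three} therefore attain the minimum on the respective ranges
\[
\eps_x^*\le e\le e_{1x},\qquad e_{1x}\le e\le e_{2x},\qquad e\ge e_{2x}.
\]
Averaging the endpoints over $x$ gives three ranges that cover all $\eps\ge\bar\eps^*$. We can thus choose every $e_x$ in the same one of the three ranges, with $\sum_xw_xe_x=\eps$. For this choice, $\sum_xw_xu_x(e_x)$ equals one of the three averaged terms, so the upper bound is attained. Taking complements gives the lower bound, and mixtures give all intermediate values. \qed

\end{document}
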